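# THE SPECTRAL MOVING ASYMPTOTES ALGORITHM ON QUADRATICS: A SHARP THRESHOLD FOR LOCKING ONTO A CONSTANT STEP LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit moving asymptotes algorithm with spectral updating of Bachar, Estebenet, and Guessab for strictly convex quadratic functions in any dimension. Its asymptote parameter $\alpha>1$ acts as an over-relaxation of the Barzilai–Borwein step by a factor $\theta=\theta(\alpha)>1$. Let $\alpha$ be fixed, let $\kappa$ be the condition number, and put $q=(\kappa-1)/(\kappa+1)$. If $(2-\theta)q^2\le 2(\theta-1)^2$, we prove that the step lengths converge along every non-terminating run, and that for almost all initial data the ratio of successive gradient norms tends to $\max\{q,\theta-1\}$. If the inequality fails, the step lengths have no limit for almost all initial data. The first alternative holds for all condition numbers exactly when $\alpha\le(15+3\sqrt{57})/16$, which includes the value $\alpha=2$ used by those authors. For every fixed $\alpha$ and almost all initial data, the convergence factor is at least $1-K/\kappa$, where $K$ depends only on $\alpha$.

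**Key words.** method of moving asymptotes, spectral updating, Barzilai–Borwein method, geometric convergence, delay difference equation

**AMS subject classifications.** 65K05, 90C20, 90C30, 39A30

## 1. Motivation and theoretical justification

The method of moving asymptotes (MMA) of Svanberg [14] replaces an optimization problem by a sequence of separable convex problems built from rational functions. Fleury [8] used second derivatives to place the poles of these functions. Gomes-Ruggiero, Sachine, and Santos [9] obtained curvature information from the spectral parameter of Barzilai and Borwein [4]. For the unconstrained problem

$$f(\boldsymbol x_*)=\min_{\boldsymbol x\in\mathbb R^d}f(\boldsymbol x),\tag{1.1}$$

Bachar, Estebenet, and Guessab [2] combined these ideas in a method whose subproblems are solved by a closed formula. At iteration $k$, their algorithm places the $j$-th asymptote at

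$$A_j^{(k)}=x_j^{(k)}+2\alpha\,\frac{f_{,j}(\boldsymbol x^{(k)})}{S^{(k)}},\qquad\alpha>1,\tag{1.2}$$

where $f_{,j}=\partial f/\partial x_j$ and $S^{(k)}$ is the spectral parameter. The restriction $\alpha>1$ ensures that the subproblem has a minimizer. Their industrial example uses $\alpha=2$.

We ask what the position of the asymptotes does to the spectral parameter. Does the method keep the speed for which this parameter is normally used? A short calculation shows that the explicit solution is the Barzilai–Borwein (BB) step multiplied by

$$\theta(\alpha)=2\alpha\left(\sqrt{\frac{\alpha}{\alpha-1}}-1\right)>1.\tag{1.3}$$

We will see that this factor changes the long-run behavior completely.

Let $f$ be a strictly convex quadratic function with condition number $\kappa$, and let $q=(\kappa-1)/(\kappa+1)$ be the convergence factor of the gradient method with the best constant step. The following is known for the BB method itself, that is, for $\theta=1$.

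- It converges [13], and it does so R-linearly [6, 12]. For $d=2$ it is R-superlinear from almost every starting point [4, 5].
- Yang and Yuan [17] proved that its worst-case factor is exactly $q$. This factor is attained on a special orbit with constant step length, which is unstable.
- Li, Jiang, and Hong [11] gave a computer-assisted construction, for each $d\ge4$, of an open set of problems and starting points with a geometric lower bound.

These lower bounds concern selected orbits or selected spectra. Results for general starting points are available for methods without the one-step delay of the BB rule. Akaike [1] described the limiting two-cycle of steepest descent. Dai and Yang [7] gave a rule whose step lengths tend to the best constant step. The closest earlier work is that of Haycroft, Pronzato, Wynn, and Zhigljavsky [10] on relaxed steepest descent. They identify ranges of the relaxation factor in which the normalized gradient approaches a two-point measure and the rate is the worst-case rate. We use the same normalization. The delay, however, leads to a second-order recursion with a stability threshold of its own.

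For strictly convex quadratic functions in any dimension, we prove the following.

1. For fixed $\alpha$, the step lengths converge along every non-terminating run if $(2-\theta)q^2\le2(\theta-1)^2$. Otherwise they have no limit for almost all initial data.
2. In the first case, the convergence factor is exactly $\max\{q,\theta-1\}$ for almost all initial data. In particular, for $\alpha=2$ and $\kappa\ge2+2\sqrt2$, the algorithm almost always finds the best constant step and has exactly its convergence factor.
3. For every fixed $\alpha$ and almost all initial data, the factor is at least $1-K(\alpha)/\kappa$. Thus no choice of $\alpha$ improves asymptotically on the best constant step by more than a bounded multiple in the iteration count.

Section 2 contains the univariate ingredients, namely the explicit step and a scalar recursion with delay. Section 3 treats the multivariate algorithm and proves the first two statements. Section 4 proves the third, allowing $\alpha$ to vary during the iteration. Section 5 contains concluding remarks.

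## 2. Univariate results

### 2.1. The explicit step

Let $d=1$, $f'(x)\ne0$, and $S>0$. The approximation of [2] at $x$ with asymptote $A$ can be written as

$$\tilde f(y)=f(x)+f'(x)(y-x)+\frac S2\,\frac{(x-A)(y-x)^2}{y-A}.$$

For $A=x+2\alpha f'(x)/S$ with $\alpha>1$, it is strictly convex on the side of $A$ containing $x$. By [2, Theorem 2.5], its minimizer there is

$$x^+=A-\operatorname{sign}(f'(x))\left(\frac{|x-A|^3}{|x-A|-2|f'(x)|/S}\right)^{1/2}.\tag{2.1}$$

If $f'(x)=0$, we set $x^+=x$.

**Proposition 2.1.** *We have $x^+=x-\theta(\alpha)f'(x)/S$. The function $\theta$ in (1.3) decreases strictly from $\infty$ to $1$ on $(1,\infty)$. It equals $2$ at $\alpha=(1+\sqrt5)/2$, and it equals $3/2$ at*

$$\alpha_*=\frac{15+3\sqrt{57}}{16}\approx2.353.$$

*Proof.* Put $p=\sqrt{\alpha/(\alpha-1)}$. The square root in (2.1) equals $2\alpha p|f'(x)|/S$, which gives the first assertion. Since $\alpha=p^2/(p^2-1)$, we have $\theta=2p^2/(p+1)$. This is increasing in $p\in(1,\infty)$. The two special values follow from $p^2=p+1$ and $4p^2=3p+3$, respectively. ∎

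### 2.2. A scalar recursion with delay

The multivariate iteration will be reduced to

$$v_{k+1}=v_k-h(v_{k-1}).\tag{2.2}$$

If $h(0)=0$ and $a=h'(0)>0$, the linearization at zero is asymptotically stable exactly when $a<1$. We need a global statement for the whole range $a\le1$. For the delayed Ricker equation, which has this form, the analytic criterion of Tkachenko and Trofimchuk [15] reaches $a<7/8$. Bartha, Garab, and Krisztin [3] covered the remaining range for that equation with computer assistance.

The following lemma suffices for our function $h$. It starts from the comparison of extreme values that goes back to Wright [16], and then follows one full oscillation.

**Lemma 2.2.** *Let $J=(\ell,\infty)$ with $\ell<0$. Let $h:J\to\mathbb R$ be differentiable, strictly increasing, and concave, with $h(0)=0$ and $h'(0)=a\in(0,1]$. Suppose that*

$$-h(v)\in J\quad\text{and}\quad-h(-h(v))<av\qquad\text{for all }v>0.\tag{2.3}$$

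*Then every solution $\{v_k\}_{k\in\mathbb Z}$ of (2.2) with values in a compact subset of $J$ is identically zero.*

*Proof.* Concavity gives $h(v)\le av$ on $J$. For $0\le s<-\ell$, define

$$\psi(s)=-h(-s)/a,\qquad\chi(s)=\psi(s)-s.$$

The function $\chi$ is convex and nonnegative with $\chi(0)=0$, so it is nondecreasing. By (2.3), $\psi(h(v))<v$ for $v>0$. Every solution satisfies

$$v_3=v_1-h(v_1)-h(v_0).\tag{2.4}$$

Let $M=\sup v_k$ and $-L=\inf v_k$. Pointwise limits of shifts of our solution are solutions with values in $[-L,M]$. Among them there is one with $v_3=-L$ and one with $v_3=M$.

For the first, $v_3\le v_2$ implies $v_1\ge0$. Hence $M\ge0$ and $v_1-h(v_1)\ge0$, and (2.4) yields

$$L\le\mu:=h(M).$$

If $M=0$, the proof is complete. Assume that $M>0$, and consider the solution with $v_3=M$.

From $v_2\le v_3$ and $v_4\le v_3$ we obtain $v_1\le0\le v_2$. Thus $h(v_0)=v_1-v_2\le0$. The numbers

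$$s=-v_0,\qquad\zeta=-v_1,\qquad\eta=\max\{h(v_{-2}),0\}$$

therefore lie in $[0,\mu]$. Since $v_{-1}=v_0+h(v_{-2})\le\eta-s$, we have

$$\zeta=s+h(v_{-1})\le s+av_{-1}\le(1-a)s+a\eta.\tag{2.5}$$

We also have

$$s+\chi(\eta)\le\mu.\tag{2.6}$$

This is clear if $\eta=0$. If $\eta>0$, then $v_{-2}>\psi(\eta)$, and (2.6) follows from

$$-s=v_{-2}-h(v_{-3})-\eta\ge\psi(\eta)-\mu-\eta.$$

We now combine (2.4)–(2.6) with the convexity and monotonicity of $\chi$:

$$\begin{aligned}
M&=a\psi(\zeta)-\zeta+a\psi(s)\le\chi(\zeta)+a\psi(s)\\
&\le(1-a)\chi(s)+a\chi(\eta)+a\psi(s)\\
&\le\psi(s)+\chi(\eta)\le\psi\bigl(s+\chi(\eta)\bigr)\le\psi(\mu)<M.
\end{aligned}$$

This is a contradiction. ∎

**Lemma 2.3.** *Let $0<\sigma<1$, $0<a\le1$, and $\sigma+a/2>1$. Put*

$$\Phi(v)=\frac a2\,\frac{\tanh v}{1+\sigma\tanh v},\qquad J=\{v:\Phi(v)>-1\},\qquad h=2\operatorname{artanh}\Phi.\tag{2.7}$$

*Then $h$ satisfies the assumptions of Lemma 2.2.*

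*Proof.* Write $\tau=\tanh v$ and $c_\pm=\sigma\pm a/2$, so that $c_+>1$ and $|c_-|<1$. Then $J=\{v:1+c_+\tau>0\}$ is an interval of the required form, and

$$h(v)=\log\frac{1+c_+\tau}{1+c_-\tau},\qquad h'(v)=a\,\frac{1+\tau}{1+c_+\tau}\,\frac{1-\tau}{1+c_-\tau}.$$

Both fractions in $h'$ are positive and decreasing on $J$. Hence $h$ is strictly increasing and concave, and $h'(0)=a$.

Let $v>0$ and $T=\tanh h(v)$. Since $\tanh z<2\tanh(z/2)$ for $z>0$, we have $T<2\Phi(v)\le\tau/(1+\sigma\tau)$. Equivalently, $T/(1-\sigma T)<\tau$. Consequently,

$$-\Phi(-h(v))=\frac a2\,\frac{T}{1-\sigma T}<\frac a2\tanh v<a\tanh\frac v2\le\tanh\frac{av}2.$$

This proves (2.3). ∎

## 3. The multivariate setting

### 3.1. The algorithm for a quadratic objective function

The multivariate approximation in [2] is separable, and (2.1) is applied in each coordinate. We write $\boldsymbol g^{(k)}=\nabla f(\boldsymbol x^{(k)})$ and restate [2, Algorithm 3.3], with the first spectral parameter included among the initial data.

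**Algorithm 3.1.** *Explicit MMA with spectral updating.*

**Step 1.** Choose $\alpha>1$, $\boldsymbol x^{(0)}\in\mathbb R^d$, and $S^{(0)}>0$. Set $k=0$.

**Step 2.** If $\boldsymbol g^{(k)}=0$, stop.

**Step 3.** Place the asymptotes according to (1.2), and compute each coordinate of $\boldsymbol x^{(k+1)}$ by (2.1).

**Step 4.** Compute

$$S^{(k+1)}=\frac{\langle\boldsymbol g^{(k+1)}-\boldsymbol g^{(k)},\boldsymbol x^{(k+1)}-\boldsymbol x^{(k)}\rangle}{\|\boldsymbol x^{(k+1)}-\boldsymbol x^{(k)}\|^2},$$

increase $k$ by one, and return to Step 2.

**Remark 3.2.** The convergence theorem [2, Theorem 3.4] does not cover this algorithm with fixed $\alpha$. Under (1.2), its assumption (3.19) requires $(\alpha-1)|f_{,j}(\boldsymbol x^{(k)})|$ to stay above a positive constant. This is impossible when the gradients tend to zero.

From now on,

$$f(\boldsymbol x)=\tfrac12\langle\boldsymbol x,H\boldsymbol x\rangle-\langle\boldsymbol b,\boldsymbol x\rangle,$$

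where $H$ is symmetric and positive definite. By Proposition 2.1, the algorithm is a gradient method with step lengths $t_k$, and

$$\boldsymbol g^{(k+1)}=(I-t_kH)\boldsymbol g^{(k)},\qquad t_k=\frac{\theta}{S^{(k)}},\qquad S^{(k+1)}=\frac{\langle\boldsymbol g^{(k)},H\boldsymbol g^{(k)}\rangle}{\|\boldsymbol g^{(k)}\|^2}.\tag{3.1}$$

**Definition 3.3.** *An eigenvalue of $H$ is called active for a non-terminating run if the projection of $\boldsymbol g^{(k)}$ onto its eigenspace is nonzero for all $k$.*

A projection that vanishes once remains zero. Hence a non-terminating run has active eigenvalues, and after finitely many steps only their components are present. We denote the distinct active eigenvalues by $\lambda_1<\dots<\lambda_n$ and their orthogonal projectors by $P_i$. We put

$$\kappa=\frac{\lambda_n}{\lambda_1},\qquad q=\frac{\kappa-1}{\kappa+1},\qquad w_i^{(k)}=\frac{\|P_i\boldsymbol g^{(k)}\|^2}{\|\boldsymbol g^{(k)}\|^2},\qquad r_i^{(k)}=\frac{w_i^{(k)}}{w_n^{(k)}}.$$

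The corresponding numbers for the whole spectrum are denoted by $\kappa_H$ and $q_H$, so that $q\le q_H$. The words "almost all initial data" refer to Lebesgue measure for the pair $(\boldsymbol x^{(0)},S^{(0)})$.

**Proposition 3.4.** *For fixed $\alpha$ and almost all initial data, the run does not terminate and all eigenvalues of $H$ are active.*

*Proof.* Almost surely, $\boldsymbol g^{(0)}$ has a component in each eigenspace. The component belonging to $\lambda$ is removed at step $k$ only if $S^{(k)}=\theta\lambda$. Where it is defined, $S^{(k)}$ is a rational function of the initial data. It is not identically $\theta\lambda$, since it equals $\lambda$ when $S^{(0)}=\lambda$ and $\boldsymbol g^{(0)}$ is an eigenvector for $\lambda$. The exceptional data therefore form a countable union of null sets. ∎

For $n\ge2$, we introduce normalized variables by

$$\bar\lambda=\frac{\lambda_1+\lambda_n}2,\qquad\lambda_i=\bar\lambda(1+q\nu_i),\qquad\frac1{t_k}=\bar\lambda(1+qy_k),\qquad m_k=\sum_i\nu_iw_i^{(k)}.$$

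Then $-1=\nu_1<\dots<\nu_n=1$, and $y_k=0$ corresponds to the best constant step $1/\bar\lambda$. We also put

$$\sigma=\frac{\theta-1}q,\qquad Y=\frac{1-\sigma}\theta,\qquad a=\frac{2(1-\sigma^2)}\theta.$$

We have $1-t_k\lambda_i=q(y_k-\nu_i)/(1+qy_k)$. Once the inactive components have vanished, (3.1) thus becomes

$$r_i^{(k+1)}=\left(\frac{\nu_i-y_k}{1-y_k}\right)^2r_i^{(k)},\qquad y_{k+1}=\frac{m_k-\sigma}\theta=Y-\frac{1-m_k}\theta.\tag{3.2}$$

In asymptotic arguments we discard finitely many iterates. We may then assume that (3.2) holds and that $y_k$ lies in the compact interval $[-(1+\sigma)/\theta,\,Y]$ for all $k$. Note that $Y<1$.

### 3.2. A multivariate convergence result

We can now state the main result.

**Theorem 3.5.** *Let Algorithm 3.1 be applied with fixed $\alpha>1$ to a strictly convex quadratic function, and let $\theta=\theta(\alpha)$.*

*i) Every non-terminating run with $q\le\theta-1$ satisfies*

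$$t_k\to\frac\theta{\lambda_n},\qquad w_n^{(k)}\to1,\qquad\frac{\|\boldsymbol g^{(k+1)}\|}{\|\boldsymbol g^{(k)}\|}\to\theta-1.$$

*ii) Every non-terminating run with $q>\theta-1$ and*

$$(2-\theta)q^2\le2(\theta-1)^2\tag{3.3}$$

*satisfies*

$$t_k\to\frac2{\lambda_1+\lambda_n},\qquad w_1^{(k)}\to\frac{1-\sigma}2,\qquad w_n^{(k)}\to\frac{1+\sigma}2,\qquad\frac{\|\boldsymbol g^{(k+1)}\|}{\|\boldsymbol g^{(k)}\|}\to q.$$

*iii) If $(2-\theta)q_H^2>2(\theta-1)^2$, then $\{t_k\}$ has no limit for almost all initial data.*

Let us comment on this statement.

- Condition (3.3) is equivalent to $a\le1$ when $q>0$, and it holds automatically in case i). The three cases thus cover all parameter values, including the threshold itself.
- In case ii), the limiting weights are determined by $\alpha$ and the two extreme active eigenvalues. For steepest descent, by contrast, they depend on the starting point [1].

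**Corollary 3.6.** *If $1<\alpha\le\alpha_*$, then for every $H$ and every non-terminating run,*

$$t_k\to\max\left\{\frac2{\lambda_1+\lambda_n},\frac\theta{\lambda_n}\right\},\qquad\frac{\|\boldsymbol g^{(k+1)}\|}{\|\boldsymbol g^{(k)}\|}\to\max\{q,\theta-1\}.$$

*If $\alpha>\alpha_*$ and $\kappa_H$ exceeds a constant depending only on $\alpha$, then $\{t_k\}$ has no limit for almost all initial data.*

*Proof.* Since $\theta>1$, condition (3.3) holds for all $q\in[0,1)$ exactly when $\theta\ge3/2$. If $\theta<3/2$, it fails for all $q$ sufficiently close to $1$. Now apply Theorem 3.5 and Proposition 2.1. ∎

The proof of Theorem 3.5 needs two preparatory lemmas for case ii). In that case, $0<\sigma<1$ and $\theta=1+q\sigma<1+\sigma<2$. From $2(1-\sigma^2)\le\theta<1+\sigma$ we get $\sigma>1/2$. Moreover, $a=2Y(1+\sigma)=2Y(2-\theta Y)\le1$. Therefore

$$0<Y<\tfrac13,\qquad\theta Y<\tfrac12,\qquad2\theta Y^2\ge4Y-1.\tag{3.4}$$

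The main difficulty is that a step with $y_k$ close to $-1$ almost removes the component belonging to $\lambda_1$. The first lemma shows that such steps eventually cease.

**Lemma 3.7.** *In case ii), all sequences $\{r_i^{(k)}\}$ are bounded, $r_i^{(k)}\to0$ whenever $2Y-1<\nu_i<1$, and*

$$\liminf_{k\to\infty}y_k>Y-1.$$

*Proof.* If $2Y-1<\nu_i<1$, then $|\nu_i-y|<1-y$ for all $y\le Y$. By compactness and (3.2), $r_i^{(k)}$ tends to zero geometrically.

For the remaining indices, put

$$Z_k=\sum_{\nu_i\le2Y-1}r_i^{(k)},\qquad c=1-Y,\qquad G(y)=\left(\frac{1+y}{1-y}\right)^2.$$

By (3.2),

$$Z_{k+1}\le G(y_k)Z_k\ \text{ if }y_k\ge0,\qquad Z_{k+1}<Z_k\ \text{ if }y_k<0.\tag{3.5}$$

In particular, $Z_{k+1}\le G(Y)Z_k$ always holds. Since $2c\le1-\nu_i\le2$ for the indices in $Z_k$, we also have

$$\frac{2cZ_k}{1+Z_k}-o(1)\le1-m_k\le\frac{2Z_k}{1+Z_k}+o(1).\tag{3.6}$$

Because $2c>\theta Y$, there is a constant $Z'$ such that, for large $k$, the inequality $y_k\ge0$ implies $Z_{k-1}\le Z'$. Hence $Z_{k+1}\le\max\{Z_k,G(Y)^2Z'\}$ for large $k$, and $\{Z_k\}$ is bounded.

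Let $Z^\sharp=\limsup Z_k$, and define

$$z_*=\frac{\theta Y}{2c},\qquad Z_*=\frac{z_*}{1-z_*}=\frac{\theta Y}{2c-\theta Y}.$$

By (3.4), $Z_*<1$. We claim that

$$Z^\sharp\le G(Y)Z_*.\tag{3.7}$$

We may assume that $Z^\sharp>0$. Choose $k_l\to\infty$ such that $Z_{k_l+1}\to Z^\sharp$ and such that all $r_i^{(k_l+j)}$ and $y_{k_l+j}$ converge for $j=-1,0,1$. Denote the limits by hats. They satisfy (3.2).

If $\hat y_0<0$, then $\hat Z_1<\hat Z_0\le Z^\sharp$ or $\hat Z_1=0$, and both are impossible. Thus $y:=\hat y_0=sY$ with $0\le s\le1$. By (3.2) and (3.6),

$$\frac{\hat Z_{-1}}{1+\hat Z_{-1}}\le z_*(1-s),\qquad\text{that is,}\qquad\hat Z_{-1}\le Z_*\,\frac{1-s}{1+sZ_*}.$$

Since $Z^\sharp\le G(y)G(Y)\hat Z_{-1}$, the claim follows once we show that $(1-s)G(y)\le1+sZ_*$. This inequality is equivalent to

$$4sY\le s\left[(1+y)^2+Z_*(1-y)^2\right].$$

The bracket is at least $1+Z_*$, so it suffices to show that $1+Z_*\ge4Y$. This is obvious if $Y\le1/4$. If $Y>1/4$, it follows from $1+Z_*=2c/(2c-\theta Y)$ and from (3.4), which gives

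$$2Y(2c-\theta Y)=4Y-4Y^2-2\theta Y^2\le1-4Y^2<c.$$

This proves (3.7).

Next, again by (3.4),

$$\begin{aligned}
(1-Y)^2(2c-\theta Y)-(2-\theta)Y(1+Y)^2&=2(1-4Y+Y^2-2Y^3)+4\theta Y^2\\
&\ge2Y^2(1-2Y)>0.
\end{aligned}$$

This says that $G(Y)Z_*<\theta/(2-\theta)$. Hence (3.6) and (3.7) give

$$\limsup_{k\to\infty}(1-m_k)\le\frac{2Z^\sharp}{1+Z^\sharp}<\theta.$$

The last assertion now follows from (3.2). ∎

**Lemma 3.8.** *In case ii), $r_i^{(k)}\to0$ for all $1<i<n$.*

*Proof.* Only the indices with $-1<\nu_i\le2Y-1$ remain. For these, $|\nu_i-y|<1+y$ whenever $y>Y-1$. By Lemma 3.7, $y_k$ eventually stays in a compact subset of $(Y-1,Y]$. Hence $r_i^{(k)}/r_1^{(k)}\to0$ by (3.2), and $r_1^{(k)}$ is bounded. ∎

*Proof of Theorem 3.5.* Once the limits of the step lengths and weights are known, the limits of the gradient ratios follow from

$$\frac{\|\boldsymbol g^{(k+1)}\|^2}{\|\boldsymbol g^{(k)}\|^2}=\sum_iw_i^{(k)}(1-t_k\lambda_i)^2.$$

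*Case i).* The assertion is immediate for $n=1$. For $n\ge2$, we have $\sigma\ge1$ and hence $y_k\le0$. Every $r_i^{(k)}$ is then nonincreasing, so $m_k$ has a limit $m_*$. If $m_*<1$, then $y_k$ has a negative limit. By (3.2), this forces $r_i^{(k)}\to0$ for all $i<n$, and so $m_*=1$, a contradiction. Thus $m_*=1$, which gives $w_n^{(k)}\to1$ and $S^{(k)}\to\lambda_n$.

*Case ii).* Define

$$v_k=-\tfrac12\log r_1^{(k)}-\operatorname{artanh}\sigma.$$

By Lemma 3.8, $m_k=\tanh(v_k+\operatorname{artanh}\sigma)+o(1)$. The addition formula for $\tanh$ and (3.2) therefore give, for large $k$,

$$v_{k+1}=v_k-2\operatorname{artanh}y_k,\qquad y_k=\Phi(v_{k-1})+o(1),\tag{3.8}$$

with $\Phi$ as in (2.7). Lemma 2.3 applies because $0<a\le1$ and

$$\sigma+\frac a2=\sigma+\frac{1-\sigma^2}\theta>1.$$

By Lemma 3.7, $\{v_k\}$ is bounded below and its increments are bounded in modulus by some $C$. For large $k$, the inequality $v_{k-1}\ge1$ implies $y_k>0$ and thus $v_{k+1}<v_k$. Consequently $v_{k+1}\le\max\{v_k,1+2C\}$, and $\{v_k\}$ is also bounded above.

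Given any sequence $k_l\to\infty$, we may pass to a subsequence along which $v_{k_l+j}\to\hat v_j$ for every $j\in\mathbb Z$. By (3.8) and Lemma 3.7, $\{\hat v_j\}$ is a bounded solution of (2.2) with $\Phi(\hat v_j)\ge Y-1>-1$. Its values therefore lie in a compact subset of $J$, and Lemma 2.2 gives $\hat v_0=0$.

It follows that $v_k\to0$. Hence $y_k\to0$ and $r_1^{(k)}\to r_*:=(1-\sigma)/(1+\sigma)$, which proves ii).

*Case iii).* By Proposition 3.4, we may assume that all eigenvalues are active. Then $n\ge2$, $\sigma<1$, and $a>1$. Write (3.2) as $X_{k+1}=F(X_k)$, where $X=(r_1,\dots,r_{n-1},y)$ and

$$F(X)=\left(r_1\rho_1(y),\dots,r_{n-1}\rho_{n-1}(y),\frac{m(r)-\sigma}\theta\right),$$

$$\rho_i(y)=\left(\frac{\nu_i-y}{1-y}\right)^2,\qquad m(r)=\frac{1+\sum_{i<n}\nu_ir_i}{1+\sum_{i<n}r_i}.$$

Suppose that $t_k$ converges, so that $y_k\to y_*$. If $y_*<0$, then $w_n^{(k)}\to1$, which gives $y_*=Y>0$. If $y_*>0$, then $w_1^{(k)}\to1$, which gives $y_*<0$. Thus $y_*=0$. It follows that $r_i^{(k)}\to0$ for $1<i<n$ and that $m_k\to\sigma$. In other words,

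$$X_k\to X_*=(r_*,0,\dots,0).$$

It remains to show that this happens only on a null set.

The plane $E$ of the coordinates $(r_1,y)$ is invariant under $DF(X_*)$, which acts on it by

$$\begin{pmatrix}1&4r_*\\-2\theta^{-1}(1+r_*)^{-2}&0\end{pmatrix}.$$

This matrix has trace $1$ and determinant $a>1$, so both of its eigenvalues have modulus $\sqrt a>1$. The other eigenvalues of $DF(X_*)$ are $\nu_i^2<1$ for $1<i<n$.

Choose norms in which $DF(X_*)$ expands $E$ and contracts its invariant complement $E'$. On a small convex neighborhood $U$ of $X_*$, the mean value theorem gives the following property. If the $E$-component of the difference of two points is at least as long as the $E'$-component, the same is true for their images under $F$, and the $E$-component grows by a fixed factor larger than one. Hence the Borel set $W$ of points whose forward orbits stay in $U$ meets each translate of $E$ in at most one point. By Fubini's theorem, $W$ is a null set.

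Where $y\notin\{\nu_1,\dots,\nu_n\}$, we have

$$\det DF=-\frac1\theta\Bigl(\prod_{i<n}\rho_i\Bigr)\sum_{i<n}r_i\,\frac{\partial m}{\partial r_i}\,\frac{\rho_i'}{\rho_i}.$$

This rational function is not identically zero, as one sees by taking $r_1=r_*$ and $r_2=\dots=r_{n-1}=0$. Thus $F$ is a local diffeomorphism outside a null set, and preimages of null sets under $F$ are null. In particular, $\bigcup_{k\ge0}F^{-k}(W)$ is null.

Finally, the map $(\boldsymbol x^{(0)},S^{(0)})\mapsto X_0$ is a submersion wherever all $P_i\boldsymbol g^{(0)}$ are nonzero. The initial data for which $X_k\to X_*$ therefore form a null set. ∎

We close this section with the parameter value used in [2].

**Example 3.9.** For $\alpha=2$, we have $\theta=4(\sqrt2-1)\approx1.657$. The inequality $q\ge\theta-1$ is then equivalent to $\kappa\ge2+2\sqrt2$.

Let $H$ have smallest eigenvalue $1$ and largest eigenvalue $100$, with any number of eigenvalues in between. For almost all initial data,

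$$t_k\to\frac2{101},\qquad S^{(k)}\to202(\sqrt2-1),\qquad\frac{\|\boldsymbol g^{(k+1)}\|}{\|\boldsymbol g^{(k)}\|}\to\frac{99}{101}.$$

This holds even for $d=2$, where the BB method is almost always R-superlinear. For $\alpha=3$ and the same matrix, $\theta\approx1.348$ and (3.3) fails, so the step lengths almost never converge.

## 4. A bound for arbitrary asymptote parameters

For large $\alpha$ the step lengths keep varying, and one might hope that this restores the speed of the BB method. We now show that they remain within a bounded multiple of $1/\lambda_n$, uniformly in the dimension and the condition number. The reason is that an over-relaxed step cannot remove the component belonging to $\lambda_n$.

We allow $\alpha$ to change from one iteration to the next by any rule, using the same value $\alpha_k$ in all coordinates. Assume that

$$1<\theta_-\le\theta(\alpha_k)\le\theta_+<\infty\qquad\text{for all }k,\tag{4.1}$$

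and put

$$\gamma=1-\frac1{\theta_-},\qquad N=\left\lceil\frac{\log(1/\gamma)}{\log(5/4)}\right\rceil,\qquad K=\theta_+\left(4\gamma^{-4}\right)^N.$$

**Theorem 4.1.** *For a strictly convex quadratic function, every non-terminating run satisfying (4.1) has*

$$\limsup_{k\to\infty}t_k\lambda_n\le K,\qquad\liminf_{k\to\infty}\|\boldsymbol g^{(k)}\|^{1/k}\ge1-\frac K\kappa.$$

*For fixed $\alpha$, the second inequality holds with $\kappa=\kappa_H$ for almost all initial data.*

The proof is an induction over parts of the spectrum, in the spirit of [6, 13]. Here it starts at the largest eigenvalue and uses intervals in place of single eigenvalues.

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. After discarding finitely many iterates, put

$$\delta_i=1-\frac{\lambda_i}{\lambda_n},\qquad\gamma_k=1-\frac1{t_k\lambda_n}.$$

By (3.1) and (4.1),

$$\gamma\le\gamma_k<1,\qquad\gamma_k\ge\sum_i\delta_iw_i^{(k-1)},\qquad r_i^{(k+1)}=\left(1-\frac{\delta_i}{\gamma_k}\right)^2r_i^{(k)}.\tag{4.2}$$

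For $0<\beta\le1$, define

$$R_k(\beta)=\sum_{\delta_i\le\beta}r_i^{(k)},\qquad R(\beta)=\limsup_{k\to\infty}R_k(\beta).$$

These sums include the term $r_n^{(k)}=1$. If $0<\delta_i\le\gamma$, then $0\le1-\delta_i/\gamma_k\le1-\delta_i$, so $r_i^{(k)}\to0$. Hence $R(\beta)=1$ for $\beta\le\gamma$.

We claim that

$$R(\beta)\le4\gamma^{-4}R(4\beta/5).\tag{4.3}$$

At each step we distinguish two cases.

*Case I: $\gamma_k\ge3\beta/5$.* For $0<\delta_i\le\beta$, we have

$$|1-\delta_i/\gamma_k|\le\xi:=\max\{2/3,\,1-\delta_{n-1}\}<1.$$

Thus $R_{k+1}(\beta)-1\le\xi^2(R_k(\beta)-1)$.

*Case II: $\gamma_k<3\beta/5$.* By (4.2) and Markov's inequality, the indices with $\delta_i>4\beta/5$ have total weight at most $3/4$ at time $k-1$. Hence $R_{k-1}(\beta)\le4R_{k-1}(4\beta/5)$. Since $|1-\delta_i/\gamma_j|\le1/\gamma$ for all $i$ and $j$, two applications of (4.2) give

$$R_{k+1}(\beta)\le4\gamma^{-4}R_{k-1}(4\beta/5).$$

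In both cases,

$$R_{k+1}(\beta)-1\le\max\left\{\xi^2(R_k(\beta)-1),\ 4\gamma^{-4}R_{k-1}(4\beta/5)-1\right\},$$

which implies (4.3). Since $(4/5)^N\le\gamma$, we conclude that $R(1)\le(4\gamma^{-4})^N$.

Now $S^{(k+1)}\ge\lambda_nw_n^{(k)}=\lambda_n/R_k(1)$, which proves the first inequality. The second is trivial if $\kappa\le K$. If $\kappa>K$, it follows from

$$P_1\boldsymbol g^{(k+1)}=(1-t_k\lambda_1)P_1\boldsymbol g^{(k)}\ne0,\qquad\liminf_{k\to\infty}(1-t_k\lambda_1)\ge1-K/\kappa.$$

The final assertion follows from Proposition 3.4. ∎

**Remark 4.2.** The bound also applies if each coordinate has its own fixed parameter $\alpha_j$. Let $\Theta=\operatorname{diag}(\theta(\alpha_j))$, with entries in $[\theta_-,\theta_+]$. Put $\hat H=\Theta^{1/2}H\Theta^{1/2}$ and $\hat{\boldsymbol g}^{(k)}=\Theta^{1/2}\boldsymbol g^{(k)}$. Then

$$\hat{\boldsymbol g}^{(k+1)}=\Bigl(I-\frac{\hat H}{S^{(k)}}\Bigr)\hat{\boldsymbol g}^{(k)},\qquad S^{(k+1)}=\frac{\langle\hat{\boldsymbol g}^{(k)},\hat H\hat{\boldsymbol g}^{(k)}\rangle}{\langle\hat{\boldsymbol g}^{(k)},\Theta\hat{\boldsymbol g}^{(k)}\rangle}.$$

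This is an iteration of the form (3.1) for $\hat H$, with a variable relaxation factor in $[\theta_-,\theta_+]$. Theorem 4.1 therefore holds with the active eigenvalues of $\hat H$.

## 5. Concluding remarks

The condition that makes the subproblems of [2] solvable also makes every step longer than the BB step. For strictly convex quadratic functions, this has two consequences.

- For $\alpha\le\alpha_*$, the step lengths of every non-terminating run converge. For almost all initial data, the convergence factor is $\max\{q_H,\theta-1\}$, which is never better than that of the best constant step. The value $\alpha_*$ is the exact threshold for convergence of the step lengths at all condition numbers.
- For every fixed $\alpha$ and almost all initial data, the asymptotic number of iterations per correct digit is at least of order $\kappa_H$. A rule for $\alpha_k$ can avoid the bound of Theorem 4.1 only if it lets $\alpha_k$ become unbounded or approach $1$.

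We have not tried to optimize the constant $K$. The exact typical rate in case iii) of Theorem 3.5, and the extension of our results to nonquadratic functions, remain open.
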